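# A Short Convergence Proof for a Two-parameter Family of Descent Conjugate Gradient Methods with a Fixed Formula of Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, direct proof of the global convergence theorem of Bouaziz and Laskri for a two-parameter family of conjugate gradient methods with Wu's stepsize. As in their theorem, the objective is strongly convex with a Lipschitz gradient. Their descent condition is weakened to $g_k^Td_k\le0$. Under these hypotheses the proof shows that the whole sequence of gradients tends to zero, and it yields a linear rate. An example shows that the descent condition cannot be dropped altogether.

**Key Words:** Unconstrained optimization, Conjugate gradient methods, Global convergence, Linear convergence, Stepsize.

**Contents**

1. Introduction
2. Properties of the stepsize
3. Global convergence of the family
4. An example and discussions

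## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

for a differentiable function $f$. A conjugate gradient method for (1.1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm and

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad y_k=g_{k+1}-g_k,\qquad p_k=-g_k^Td_k.$$

The two-parameter family of Chen and Sun [2] is given by

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_{k+1}},\qquad D_{k+1}=(1-\mu_{k+1}-\omega_{k+1})\|g_k\|^2+\mu_{k+1}d_k^Ty_k+\omega_{k+1}p_k. \tag{1.3}$$

As in [1], the parameters $\mu_k\in[0,1)$ and $\omega_k\in[0,1-\mu_k)$ may vary freely with $k$. Thus $D_{k+1}$ is a convex combination of the Polak-Ribière-Polyak, Hestenes-Stiefel and Liu-Storey denominators.

Sun and Zhang [7] showed that several conjugate gradient methods converge when the line search is replaced by a formula involving positive definite matrices. Formulas of this kind were applied to the family (1.3) by Chen and Sun [2] and by Labat and Idier [4]. Wu [8] proposed the matrix-free formula

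$$\alpha_k=\frac{\delta p_k}{(\bar g_{k+1}-g_k)^Td_k+\gamma\theta_k},\qquad \theta_k=6(f_k-\bar f_{k+1})+3(g_k+\bar g_{k+1})^Td_k, \tag{1.4}$$

where $\bar f_{k+1}=f(x_k+d_k)$ and $\bar g_{k+1}=\nabla f(x_k+d_k)$. We put $\alpha_k=0$ if $d_k=0$. The constants satisfy

$$\delta>0,\qquad\gamma\ge0,\qquad\delta\tau+3\gamma(\tau-\kappa)<\kappa, \tag{1.5}$$

where $\tau$ is a Lipschitz constant of $\nabla f$ and $\kappa$ is a modulus of strong convexity of $f$. This covers every choice allowed in [1, (1.9), (1.10)].

Bouaziz and Laskri [1, Theorem 3.6] proved that $\liminf\|g_k\|=0$ for this method and such functions. They work under the standing descent condition $g_k^Td_k=-c\|g_k\|^2$, with $0<c<1-\mu_k-\omega_k$ [1, (1.6)]. That equality cannot hold literally at $k=1$, since $d_1=-g_1$. We keep only the sign that it prescribes:

$$p_k\ge0\quad\text{for all }k. \tag{1.6}$$

The proof in [1], which follows the approach of [2, 4, 7], is by contradiction. It takes the Zoutendijk condition $\sum p_k^2/\|d_k\|^2<\infty$ from [8] and supposes that the gradients stay away from zero. It then proves $\beta_k\to0$, treating $\mu_k+\omega_k\le1/2$ and $\mu_k+\omega_k>1/2$ separately, the latter through an auxiliary descent estimate. Finally it bounds the directions and derives an angle condition for large $k$.

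The purpose of this paper is to replace these steps by one inequality. For an explicit $\varepsilon>0$, every iteration satisfies

$$\varepsilon^2\|g_{k+1}\|\le\|y_k\|+\|y_{k+1}\|. \tag{1.7}$$

Each step lowers $f$ by at least a fixed multiple of $\|y_k\|^2$, so (1.7) gives $g_k\to0$ at once. The observation behind (1.7) is that the bound $\varepsilon\|d_k\|\le\|g_k\|$ reproduces itself. It makes all three classical denominators at least $\varepsilon p_k$, so the weights $\mu_k,\omega_k$ drop out of the analysis.

Two ingredients have precedents. Bounds of the form $\|d_k\|\le C\|g_k\|$ go back to Polak and Ribière [5] for exact line searches, and Shi and Shen [6] used them with short Armijo-type steps. The use of two consecutive iterations in place of a sufficient descent condition comes from Dai, Han, Liu, Sun, Yin and Yuan [3]. No result from any of the cited papers is assumed below.

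Section 2 estimates a single step and Section 3 proves the theorem. Section 4 examines the hypothesis (1.6) and is not needed for the proof.

## 2. Properties of the stepsize

**Assumption 2.1** *There are constants $\tau\ge\kappa>0$ such that, for all $u,v\in\mathbb R^n$,*

$$\|\nabla f(u)-\nabla f(v)\|\le\tau\|u-v\|, \tag{2.1}$$

$$f(u)-f(v)\ge\nabla f(v)^T(u-v)+\frac\kappa2\|u-v\|^2. \tag{2.2}$$

This is the assumption of [1], where $\kappa>0$ is forced by $0<\delta<\kappa/\tau$. By (2.2), $f$ is bounded below. Adding (2.2) to its copy with $u$ and $v$ exchanged gives

$$(\nabla f(u)-\nabla f(v))^T(u-v)\ge\kappa\|u-v\|^2. \tag{2.3}$$

Set

$$m=\kappa-3\gamma(\tau-\kappa),\qquad M=\tau+3\gamma(\tau-\kappa),\qquad\varepsilon=\min\Big\{\frac{\delta\kappa}{M},\,1-\frac{\delta\tau}{m}\Big\}.$$

By (1.5), $m>\delta\tau>0$, so $0<\varepsilon<1$. The next lemma is a variant of Wu's stepsize estimates [8].

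**Lemma 2.2** *Let Assumption 2.1 and (1.5) hold, and let $\alpha_k$ be given by (1.4). If $p_k\ge0$, then*

$$\varepsilon p_k\le d_k^Ty_k\le\|d_k\|\|y_k\|\le(1-\varepsilon)p_k \tag{2.4}$$

*and*

$$f_k-f_{k+1}\ge\frac{\kappa}{2\tau^2}\|y_k\|^2. \tag{2.5}$$

**Proof** All terms vanish if $d_k=0$, so let $d_k\ne0$. Put

$$a=\bar f_{k+1}-f_k-g_k^Td_k,\qquad b=f_k-\bar f_{k+1}+\bar g_{k+1}^Td_k.$$

By (2.2), $a,b\ge\frac\kappa2\|d_k\|^2$. By (2.1), $a+b=(\bar g_{k+1}-g_k)^Td_k\le\tau\|d_k\|^2$. Hence $|b-a|\le(\tau-\kappa)\|d_k\|^2$. The denominator in (1.4) equals $a+b+3\gamma(b-a)$, so it lies between $m\|d_k\|^2$ and $M\|d_k\|^2$. In particular $\alpha_k\ge0$, and (2.3) and (2.1) give

$$d_k^Ty_k\ge\kappa\alpha_k\|d_k\|^2\ge\frac{\delta\kappa}{M}p_k,\qquad \|d_k\|\|y_k\|\le\tau\alpha_k\|d_k\|^2\le\frac{\delta\tau}{m}p_k. \tag{2.6}$$

This proves (2.4). Consequently $g_{k+1}^Td_k=d_k^Ty_k-p_k\le0$, and (2.2) and (2.1) yield

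$$f_k-f_{k+1}\ge-\alpha_kg_{k+1}^Td_k+\frac\kappa2\|\alpha_kd_k\|^2\ge\frac{\kappa}{2\tau^2}\|y_k\|^2.\qquad\square$$

## 3. Global convergence of the family

The method under study is the following.

**Algorithm 3.1**

Step 0: Choose $x_1\in\mathbb R^n$ and $\delta,\gamma$ satisfying (1.5). Put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Take $\alpha_k$ from (1.4) and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Choose $\mu_{k+1}\in[0,1)$ and $\omega_{k+1}\in[0,1-\mu_{k+1})$. Form $d_{k+1}$ by (1.2) and (1.3).

Step 4: Increase $k$ by one and return to Step 1.

**Lemma 3.2** *Let Assumption 2.1 and (1.6) hold. At every iteration of Algorithm 3.1 with $g_k\ne0$, we have $D_{k+1}>0$ and*

$$\varepsilon|\beta_{k+1}|\|d_k\|\le(1-\varepsilon)\|g_{k+1}\|,\qquad\varepsilon\|d_{k+1}\|\le\|g_{k+1}\|. \tag{3.1}$$

**Proof** Suppose that $\varepsilon\|d_k\|\le\|g_k\|$, which is true for $k=1$. Then $\|g_k\|^2\ge\varepsilon\|g_k\|\|d_k\|\ge\varepsilon p_k$. Together with (2.4), this shows that each of $\|g_k\|^2$, $d_k^Ty_k$ and $p_k$ is at least $\varepsilon p_k\ge0$. So is their convex combination $D_{k+1}$, which is positive because $\|g_k\|^2$ has positive weight. Using (2.4) again,

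$$\varepsilon|\beta_{k+1}|\|d_k\|\le\frac{\varepsilon\|d_k\|\|y_k\|}{D_{k+1}}\|g_{k+1}\|\le(1-\varepsilon)\frac{\varepsilon p_k}{D_{k+1}}\|g_{k+1}\|\le(1-\varepsilon)\|g_{k+1}\|.$$

By (1.2), $\varepsilon\|d_{k+1}\|\le\varepsilon\|g_{k+1}\|+(1-\varepsilon)\|g_{k+1}\|=\|g_{k+1}\|$, which completes the induction. $\square$

**Theorem 3.3** *Let Assumption 2.1 and the descent condition (1.6) hold. Then Algorithm 3.1 either stops with $g_k=0$ or generates an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof** Suppose that the algorithm does not stop. By (2.4), $|g_{k+1}^Td_k|=p_k-d_k^Ty_k\le p_k$. Taking the inner product of the recursion for $d_{k+1}$ with $g_{k+1}$, we get

$$\|g_{k+1}\|^2=p_{k+1}+\beta_{k+1}g_{k+1}^Td_k\le p_{k+1}+|\beta_{k+1}|p_k. \tag{3.2}$$

Multiply by $\varepsilon^2$, then apply (2.4) and (3.1):

$$\varepsilon^2\|g_{k+1}\|^2\le\varepsilon\|d_{k+1}\|\|y_{k+1}\|+\varepsilon|\beta_{k+1}|\|d_k\|\|y_k\|\le\|g_{k+1}\|\big(\|y_{k+1}\|+\|y_k\|\big).$$

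Dividing by $\|g_{k+1}\|$ gives (1.7). Since $f$ is bounded below, (2.5) implies $y_k\to0$. Hence $g_k\to0$. $\square$

This proves [1, Theorem 3.6], with the lower limit improved to a limit. The same inequalities give a rate.

**Corollary 3.4** *Under the hypotheses of Theorem 3.3, let $x^*$ be the minimizer of $f$, and put $\Delta_k=f_k-f(x^*)$ and $\eta=\kappa^2\varepsilon^4/(2\tau^2)$. Then every iterate satisfies*

$$\frac\kappa2\|x_k-x^*\|^2\le\Delta_k\le(1+\eta)^{-\lfloor(k-1)/2\rfloor}\Delta_1.$$

**Proof** The first inequality is (2.2) with $v=x^*$. Minimizing both sides of (2.2) over $u$, with $v=x_k$, gives $\|g_k\|^2\ge2\kappa\Delta_k$. By (2.5) and (1.7), whenever $x_{k+2}$ is generated,

$$\Delta_k-\Delta_{k+2}\ge\frac{\kappa}{4\tau^2}\big(\|y_k\|+\|y_{k+1}\|\big)^2\ge\frac{\kappa\varepsilon^4}{4\tau^2}\|g_{k+1}\|^2\ge\eta\Delta_{k+1}\ge\eta\Delta_{k+2}.$$

The second inequality follows by iteration, since $\Delta_2\le\Delta_1$. $\square$

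## 4. An example and discussions

Both [1] and Theorem 3.3 assume a descent condition. We first show that the conclusion can fail without one, even when every step is well defined.

**Example 4.1** Let

$$f(x)=\tfrac12x^TAx,\qquad A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\kappa=1,\quad\tau=3,\quad\delta=\tfrac14,\quad0<\gamma<\tfrac1{24}.$$

Here $\theta_k=0$. Writing $v_k=p_k^2/(d_k^TAd_k)$, we have

$$\alpha_k=\frac{p_k}{4d_k^TAd_k},\qquad y_k=\alpha_kAd_k,\qquad g_{k+1}^Td_k=-\tfrac34p_k,\qquad f_k-f_{k+1}=\tfrac7{32}v_k.$$

Start at $x_1=A^{-1}(64,0)^T$, with $\mu_2=7/8$, $\mu_3=1079/1080$ and $\omega_2=\omega_3=0$. The first iterations are exactly as follows.

| $k$ | $g_k^T$ | $D_k$ | $\beta_k$ | $d_k^T$ | $p_k$ |
|---|---|---|---|---|---|
| 1 | $(64,0)$ | | | $(-64,0)$ | $4096$ |
| 2 | $(48,-8)$ | $1408$ | $-1/2$ | $(-16,8)$ | $832$ |
| 3 | $(35,-8)$ | $210$ | $-13/6$ | $(-1/3,-28/3)$ | $-63$ |

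Moreover $f_3=523$, $v_3=11907/542<22$ and $g_3^TAd_3=-198$.

Suppose that $p_k<0$ and $g_k^TAd_k<0$, as is the case for $k=3$. Then $\alpha_k<0$, so

$$g_{k+1}^TAd_k=g_k^TAd_k+\alpha_k\|Ad_k\|^2<0,\qquad g_{k+1}^Ty_k=\alpha_kg_{k+1}^TAd_k>0.$$

Take $\mu_{k+1}=0$. Since $p_k<0$, the denominator $D_{k+1}$ takes every value in $(0,\|g_k\|^2]$ as $\omega_{k+1}$ ranges over $[0,1)$. Thus $\beta_{k+1}$ can be made positive and arbitrarily large.

As $\beta_{k+1}\to+\infty$, we have $d_{k+1}/\beta_{k+1}\to d_k$, and hence $v_{k+1}\to\frac9{16}v_k$. We can therefore choose $\omega_{k+1}$ so that

$$D_{k+1}>0,\qquad p_{k+1}<0,\qquad g_{k+1}^TAd_{k+1}<0,\qquad v_{k+1}\le\tfrac34v_k.$$

Continuing in this way gives an infinite run of Algorithm 3.1 with $f_k\ge f_3-\frac78v_3>500$. Hence $\|g_k\|^2\ge2f_k>1000$ for all $k$. $\square$

There are two simple ways to guarantee (1.6) under Assumption 2.1 and (1.5).

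**Remark 4.2** Condition (1.6) holds automatically if $2\delta\tau/m\le1-\mu_k+\omega_k$ for all $k\ge2$. For constant $\mu_k$ and $\omega_k$, this only asks that $\delta$ be small enough.

Indeed, suppose that $g_k\neq0$ and $0\le p_k\le2\|g_k\|^2$; the latter is true for $k=1$. By (1.3) and (2.6), $D_{k+1}>0$ and

$$D_{k+1}\ge\tfrac12(1-\mu_{k+1}+\omega_{k+1})p_k\ge\|d_k\|\|y_k\|.$$

So $|\beta_{k+1}|\|d_k\|\le\|g_{k+1}\|$, and the equality in (3.2) gives $0\le p_{k+1}\le2\|g_{k+1}\|^2$.

**Remark 4.3** Following Labat and Idier [4], one may instead replace $d_k$ by $-d_k$ whenever $g_k^Td_k>0$. Then (1.6) holds by construction. The only change in Sections 2 and 3 is that the middle expression of (3.2) contains $\pm p_{k+1}$, which leaves the inequality intact. For this modified method, Theorem 3.3 and Corollary 3.4 hold for all admissible parameters with no descent hypothesis.
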